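# THE QUERY COMPLEXITY OF HEAVY-TAILED COVARIANCE ESTIMATION IN DIFFUSION REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose a diffusion model has integrated squared score error at most $\kappa$, and its target in $\mathbb R^d$ satisfies $\mathbb E|Y|^q\le1$ for some $2<q\le4$. The covariance can then be recovered to Frobenius error of order $\kappa^{(q-2)/q}$, and no better. Estimators based on model samples need order $1/\kappa$ samples to reach this floor. We determine, up to a constant in the exponent, how many score evaluations an arbitrary algorithm needs. For known small $\kappa$, $1\le d\le1/\kappa$, and a continuous window of noise variances containing $[1/(2d),4/\kappa]$, the answer is
$$\Big(1+\frac{2\log(1/\kappa)}{d}\Big)^{\Theta(d)}.$$
For a scalar response, one nonadaptive batch of $O(\log^7(1/\kappa))$ evaluations reaches the floor without drawing a sample. Subpolynomial cost is possible exactly when $d=o(\log(1/\kappa))$. When $\log(1/\kappa)\ll d\le\kappa^{-o(1)}$, the cost is $\kappa^{-1+o(1)}$ and clipped Monte Carlo attains it. We count network evaluations only, not the computation that follows them.

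## 1 INTRODUCTION

Diffusion regression estimates predictive variance by generating many responses at each covariate (Han et al., 2022). Small score error does not by itself control the moments of these responses (Zhou, 2026). Anonymous (2026) shows that the clipped pairwise estimator of Ke et al. (2019) restores control when the target has a bounded pairwise $q$th moment, $2<q\le4$. With $M$ samples and KL mismatch $\kappa$, its error is of order $(\kappa+M^{-1})^{(q-2)/q}$, which is minimax among estimators that see only model samples. Reaching the floor $\kappa^{(q-2)/q}$ therefore takes $M\gtrsim1/\kappa$ samples. The sampler analysis in that work uses about $\kappa^{-2}$ network evaluations per covariate. A user who holds the network can also evaluate it directly, and we ask how much of this cost is then necessary.

Work on score-query complexity has concentrated on producing one sample. Chen et al. (2026) achieve polylogarithmic dependence on the accuracy, while Xun & Price (2026) and Wang & Zhang (2026) prove lower bounds in the dimension. Faster samplers and multilevel Monte Carlo (Haji-Ali et al., 2024) retain the Monte Carlo factor. Denoiser derivatives give posterior moments (Manor & Michaeli, 2024), but mean-square score accuracy does not control derivatives. Dennehy et al. (2026) identify mixture weights from scores, and Zhao et al. (2026) recover graph topology by probing them. Heavy tails pose a different difficulty. Components of mass close to $\kappa$ affect the covariance at the target accuracy, so an algorithm must weigh components that it would almost never encounter by sampling.

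Write $\Lambda=\log(1/\kappa)$ and
$$\Gamma(d,\kappa)=\frac d2\log\Big(1+\frac{2\Lambda}d\Big).\tag{1}$$
This is the capacity of $d$ uses of a Gaussian channel with total energy $2\Lambda$. We assume a raw $q$th-moment bound, a known continuous-time score-risk budget, and the noise window of Assumption 1. For $1\le d\le1/\kappa$, we prove that the logarithm of the optimal number of evaluations lies between $(1-o(1))\Gamma$ and $C\Gamma$ (Theorem 4).

| Response dimension | Evaluations needed to reach the floor |
|---|---|
| $d$ fixed | $\Lambda^{\Theta(d)}$ |
| $d=o(\Lambda)$ | $\kappa^{-o(1)}$ |
| $d\asymp\Lambda$ | $\kappa^{-\Theta(1)}$ |
| $\Lambda\ll d\le\kappa^{-o(1)}$ | $\kappa^{-1+o(1)}$ |

The upper bounds lose only a universal constant in accuracy and require no regularity of the network. The lower bound covers adaptive randomized algorithms, even if they may lose a polylogarithmic factor in accuracy. For scalar responses, the same method estimates tail probabilities of the early-stopped law with polylogarithmically many evaluations (Theorem 2).

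Our estimator fits a law to the queried values by a weighted score-matching criterion, of the kind used in score distillation (Zhou et al., 2024). The query design uses Christoffel and sensitivity sampling (Cohen & Migliorati, 2017; Langberg & Schulman, 2010). Its analysis uses fast decreasing polynomials (Ivanov & Totik, 1990) and the moment covering and regularization of Gaussian mixtures (Ghosal & van der Vaart, 2001; Jiang & Zhang, 2009). The two main new steps show that few queries control the score distance between *any* two laws on a space–time cone, and that this local distance controls heavy-tailed covariance at the optimal rate. The lower bound hides a component by altering the oracle, an idea due to Xun & Price (2026) and applied to rare mass by Wang & Zhang (2026).

## 2 Conditional Diffusion and the Query Estimator

Throughout, $2<q\le4$ and $\kappa$ is smaller than a universal constant. The letter $C$ denotes universal constants. For a law $P$ on $\mathbb R^d$, write $M_q(P)=\mathbb E_P|Y|^q$ and $\Sigma(P)=\operatorname{Cov}_P(Y)$. Set
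$$a=\kappa^{-1/q},\qquad\text{so that}\qquad a^2\kappa=a^{2-q}=\kappa^{(q-2)/q}.$$

### 2.1 Conditional OU Model

Fix a covariate and let $P$ be the conditional law of the response. At time $s$, the variance-preserving Ornstein–Uhlenbeck process multiplied by $e^{s/2}$ has the form
$$Y_t=Y+W_t,\qquad t=e^s-1,$$
where $W$ is an independent Brownian motion. Let $p_t$ be the density of $Y_t$. The exact denoiser is
$$D_P(t,y)=\mathbb E[Y\mid Y_t=y]=y+t\nabla\log p_t(y).$$
A fitted score is equivalent to a measurable denoiser $\widehat D$. Its risk on a window $0\le t_-<t_+\le\infty$ is
$$\mathcal R(\widehat D;P)=\frac12\int_{t_-}^{t_+}\mathbb E\big|\widehat D(t,Y_t)-D_P(t,Y_t)\big|^2\,\frac{dt}{t^2}.\tag{2}$$
This is half the squared OU score error integrated over OU time, which is the score term in the usual KL bound.

**Assumption 1** (Noise window). *$t_-\le1/(2d)$ and $t_+\ge4/\kappa$.*

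These conditions keep the residual noise below the response scale and the initialization error below $\kappa$. Our setting differs from Anonymous (2026) in using a raw moment and a continuous-time risk, in place of a pairwise moment and a grid risk.

### 2.2 Query Model and the Mismatch Floor

A query returns $\widehat D(t,y)$ at a chosen $y$ and a chosen $t$ in the window. Algorithms know $d,q,\kappa$ and may be randomized and adaptive. Call $(P,\widehat D)$ *admissible* if $M_q(P)\le1$ and $\mathcal R(\widehat D;P)\le\kappa$. Other moment budgets follow by rescaling the response and the window.

Let $\mathsf Q^\star(d,\kappa;K)$ be the least cap on the number of queries under which some algorithm satisfies
$$\mathbb E\|\widehat\Sigma-\Sigma(P)\|_F\le K\kappa^{(q-2)/q}\quad\text{for every admissible pair.}\tag{3}$$
The two-point construction of Anonymous (2026) shows that (3) is impossible for $K<1/6$, even with unlimited queries (Appendix C.1).

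### 2.3 Query Design and the Fitted Law

Suppose $d\le\Lambda$. Set
$$b=12\sqrt\Lambda,\qquad L=16b,\qquad H=8L,\qquad\varepsilon=\kappa^3.$$
On $\Omega=\{x=(u,\theta):1/4\le u\le1,\ |\theta|\le Lu\}\subset\mathbb R^{1+d}$, define
$$m(dx)=\tfrac12(2\pi u)^{-d/2}e^{-|\theta|^2/(2u)}\,du\,d\theta,$$
$$\rho_P(x)=\varepsilon+\mathbb E_P\big[e^{\theta\cdot Y-u|Y|^2/2}\mathbf 1_{\{|Y|\le H\}}\big],\qquad g_P=\nabla_\theta\log\rho_P .$$
Then $m(\Omega)\le1$ and $|g_P|\le H$. The function $g_P$ is a regularized denoiser at $(t,y)=(1/u,\theta/u)$.

Let $n_0=\lceil50H^2\rceil$ and $r=\lceil H^4/d\rceil$. Let $\Pi$ be the space of polynomials on $\Omega$ of degree at most $2n_0+2r$, and let $N=\dim\Pi$. For an orthonormal basis $(e_l)$ of $\Pi$ in $L^2(m)$, put $k=\sum_le_l^2$. With a large universal $C_0$, set
$$N_0=\binom{d+2n_0+1}{d},\qquad n=\lceil C_0e^{2d}d\Lambda NN_0\rceil .$$

Draw $x_i=(u_i,\theta_i)$, $i\le n$, independently from $k\,dm/N$. For an integer $1\le J\le2\Lambda$ and each $0\le j<J$, let $\bar D_{ij}$ be the projection of
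$$2^{-j}\widehat D(4^j/u_i,\ 2^j\theta_i/u_i)$$
onto the ball of radius $H$. Writing $P^j$ for the law of $2^{-j}Y$, define
$$\widehat{\mathcal L}(P)=\frac1n\sum_{j<J}\sum_{i\le n}\frac N{k(x_i)}\,\rho_{P^j}(x_i)\,\big|\bar D_{ij}-g_{P^j}(x_i)\big|^2 .\tag{4}$$

For covariance estimation, take $J=\lceil\log_4(1/\kappa)\rceil$. Let $\widehat P$ minimize $\widehat{\mathcal L}(P')+\kappa M_q(P')$ over laws $P'$ to within $\kappa$, and output $\widehat\Sigma=\Sigma(\widehat P)$. The criterion is convex in $P'$, and minimizing it requires no further queries.

## 3 From Score Queries to Covariance

Put $t_j=4^j$. On the cone $\mathcal C=\{(t,y):1\le t\le t_J,\ |y|\le8b\sqrt t\}$, define
$$\mathcal E(P,P')=\frac12\iint_{\mathcal C}\min\{p_t,p_t'\}\,|D_P-D_{P'}|^2\,dy\,\frac{dt}{t^2}.\tag{5}$$
Up to constants, this is the shared-score risk of Zhao et al. (2026) restricted to $\mathcal C$.

**Proposition 1** (Uniform control from finitely many queries). *Let $d\le\Lambda$, $J\le2\Lambda$, and $[1,t_J]\subset[t_-,t_+]$. Every law $P$ satisfies $\mathbb E\widehat{\mathcal L}(P)\le2\mathcal R(\widehat D;P)+\kappa$. With probability at least $1-\kappa$ over the design, simultaneously for all laws $P,P'$,*
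$$\mathcal E(P,P')\le C\{\widehat{\mathcal L}(P)+\widehat{\mathcal L}(P')+\kappa\}.\tag{6}$$

Proof in Appendix A.

**Proposition 2** (Covariance transfer from the cone). *Let $d\le\Lambda$, $J=\lceil\log_4(1/\kappa)\rceil$, and $B=1+M_q(P)+M_q(P')<\infty$. Then*
$$\|\Sigma(P)-\Sigma(P')\|_F\le Ca^2\{\mathcal E(P,P')+\kappa B\}.\tag{7}$$

Proof in Appendix B.2.

The cone omits distant components at low noise. This is harmless because a reverse trajectory has already settled on such a component when it leaves the cone. After rescaling, the cone is covered by $O(\Lambda)$ copies of one compact region.

## 4 Query Complexity of Covariance Estimation

### 4.1 Reaching the Floor without Sampling

**Theorem 1** (Nonadaptive upper bound). *Let $d\le\Lambda$ and suppose Assumption 1 holds. The estimator of Section 2.3 makes at most $(C\Lambda/d)^{3d+4}$ nonadaptive queries. For every $P$ with $M_q(P)<\infty$ and every measurable $\widehat D$,*
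$$\mathbb E\|\widehat\Sigma-\Sigma(P)\|_F\le C\kappa^{-2/q}\big\{\mathcal R(\widehat D;P)+\kappa+\kappa M_q(P)\big\}.\tag{8}$$

Proof in Appendix B.3.

The bound is affine in the risk and the moment. Integrating it over the covariate gives the following guarantee under average budgets.

**Corollary 1** (Integrated $L^1$ bound). *Let $X$ take values in a standard Borel space, let $P^x$ be the law of $Y$ given $X=x$, and let $\widehat D^x(t,y)$ be jointly measurable. Under the conditions of Theorem 1, suppose $\mathbb E|Y|^q\le1$ and $\mathbb E_X\mathcal R(\widehat D^X;P^X)\le\kappa$. Then*
$$\mathbb E\|\widehat\Sigma(X)-\operatorname{Cov}(Y\mid X)\|_F\le C\kappa^{(q-2)/q}.$$
*For a scalar response, this takes $O(\Lambda^7)$ queries per covariate.*

Moving the apex of the cone to a threshold gives a similar result for probabilities.

**Theorem 2** (Scalar tail probabilities). *Let $d=1$ and suppose Assumption 1 holds. Fix $c\in\mathbb R$ and $\max\{t_-,\kappa\}\le t_*\le1$. There is an estimator $\widehat\alpha$ of $\alpha=\mathbb P(Y_{t_*}>c)$ that makes $O(\Lambda^7)$ nonadaptive queries and, whenever $\mathbb E_PY^2\le1$, satisfies*
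$$\mathbb E\big(\sqrt{\widehat\alpha}-\sqrt\alpha\big)^2\le C\{\mathcal R(\widehat D;P)+\kappa\}.$$

Proof in Appendix B.4.

When the risk is at most $\kappa$, every such probability $\alpha\gg\kappa$ is thus estimated with vanishing relative error.

### 4.2 The Dependence on Dimension

**Theorem 3** (Capacity lower bound). *Fix $q$ and $\nu\ge1$. As $\kappa\downarrow0$, uniformly over all $d\ge1$, all $K\le\Lambda^\nu$, and all noise windows,*
$$\log\mathsf Q^\star(d,\kappa;K)\ge(1-o(1))\,\Gamma(d,\kappa).$$

Proof in Appendix C.1.

A component of mass about $\kappa$ separates from the bulk when its distance reaches $\sqrt{2\Lambda}$ noise standard deviations. Its noise cloud has radius about $\sqrt d$ in these units. The oracle can conceal the component outside this cloud, and about $e^\Gamma$ queries are needed to find it.

**Theorem 4** (Query complexity of the mismatch floor). *There are universal constants $K_0,C$ with the following property. Fix $q$ and $\nu\ge1$, and suppose Assumption 1 holds. As $\kappa\downarrow0$, uniformly over $1\le d\le1/\kappa$ and $K_0\le K\le\Lambda^\nu$,*
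$$(1-o(1))\,\Gamma(d,\kappa)\le\log\mathsf Q^\star(d,\kappa;K)\le C\,\Gamma(d,\kappa).\tag{9}$$
*In this range, $\mathsf Q^\star$ is polylogarithmic in $1/\kappa$ if and only if $d=O(1)$, and is $\kappa^{-o(1)}$ if and only if $d=o(\Lambda)$. If $d/\Lambda\to\infty$ and $\log d=o(\Lambda)$, then $\mathsf Q^\star=\kappa^{-1+o(1)}$, and clipped Monte Carlo attains this cost.*

Proof in Appendix C.3.

## 5 Conclusion

Under a raw moment bound and a known continuous-time score-risk budget, the response dimension decides whether Monte Carlo is needed to reach the covariance floor. In fixed dimension, polylogarithmically many parallel evaluations replace order $1/\kappa$ generated samples. Once the dimension greatly exceeds $\log(1/\kappa)$, finding a rare component takes essentially as many queries as Monte Carlo takes samples.

The constant in the exponent of (9) remains open for $d=O(\Lambda)$. Our explicit constants are far too large for practical use, and we give no running-time bound for the convex fit. The results do not cover adaptation to unknown $\kappa$ or risks controlled only on a fixed time grid.

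## A Uniform Control from Finitely Many Queries

Gradients in this appendix are taken in $\theta$. Write $E_x(y)=e^{\theta\cdot y-u|y|^2/2}$ and $\rho^0_P(x)=\mathbb E_PE_x(Y)$. In the coordinates $(t,y)=(1/u,\theta/u)$,
$$D_P=\nabla\log\rho_P^0,\qquad\tfrac12p_t(y)\,dy\,dt/t^2=\rho_P^0\,dm,\tag{10}$$
and $\Omega$ corresponds to $\{1\le t\le4,\ |y|\le L\}$. The integrals in (2) and (5) are invariant under the rescaling $(t,y,Y,D)\mapsto(4^{-j}t,2^{-j}y,2^{-j}Y,2^{-j}D)$.

### A.1 Regularization

**Lemma 1.** *For every $P$, on $\Omega$ we have $\rho_P^0\le\rho_P\le\rho_P^0+\varepsilon$ and $\rho_P^0|D_P-g_P|^2\le\varepsilon H^2$.*

*Proof.* If $|y|>H$, then
$$\log E_x(y)\le u|y|(L-|y|/2)\le-3|y|^2/32,$$
so $|y|^2E_x(y)\le\varepsilon$. This gives the first claim.

Drop the subscript $P$ and put $\rho^{\rm in}=\rho-\varepsilon$. Since $\nabla\rho=(\rho^{\rm in}+\varepsilon)g$,
$$\rho^0(D-g)=\varepsilon g+\mathbb E\big[(Y-g)E_x(Y)\mathbf 1_{\{|Y|>H\}}\big].$$
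We have $|g|\le H\rho^{\rm in}/\rho$ and $\rho^2\ge4\varepsilon\rho^{\rm in}$, so $|\varepsilon g|^2\le\varepsilon H^2\rho^0/4$. In the last expectation $|Y-g|\le2|Y|$, so Cauchy–Schwarz bounds its squared norm by $4\varepsilon\rho^0$. Hence $\rho^0|D-g|^2\le\varepsilon H^2/2+8\varepsilon\le\varepsilon H^2$. □

### A.2 A Uniform Sampling Inequality

**Lemma 2.** *Let $F_{P,P'}=\min\{\rho_P,\rho_{P'}\}|g_P-g_{P'}|^2$. With probability at least $1-\kappa$, for all $P,P'$,*
$$\int F_{P,P'}\,dm\le\frac2n\sum_{i\le n}\frac N{k(x_i)}F_{P,P'}(x_i)+4\kappa^2 .$$

*Proof.* Write $\rho=\rho_P$, $\rho'=\rho_{P'}$, and $F=\omega|\Psi|^2$, where
$$\Psi=\rho'\nabla\rho-\rho\nabla\rho',\qquad\omega=\frac1{\min\{\rho,\rho'\}\max\{\rho,\rho'\}^2}.$$
Each of $\rho$, $1/\rho$, $|\nabla\rho|$, $H$, $1/\kappa$ and $N$ is at most $e^{H^2}$. For $\rho$ and $\nabla\rho$, use $E_x\le e^{L^2/2}$. For $N$, use $H^2/d\ge10^6$ and $2n_0+2r\le3H^4/d$, which give $\log N\le2d\log(11H^4/d^2)\le H^2$.

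**Polynomial approximation.** If $|y|\le H$, then $|\log E_x(y)|\le H^2$. On $[-H^2,H^2]$, the degree-$n_0$ Taylor polynomial $\mathcal T$ of the exponential has error at most
$$e^{H^2}(eH^2/n_0)^{n_0}\le\zeta:=e^{-100H^2}.$$
Replace the exponential by $\mathcal T$ in the expectations defining $\rho,\nabla\rho,\rho',\nabla\rho'$. This changes each by at most $H\zeta$. It turns $\Psi$ into a vector polynomial $\Psi^\circ$ in $x$ of degree at most $2n_0$, with $|\Psi-\Psi^\circ|\le e^{3H^2}\zeta$. Since $\omega\le e^{3H^2}$, the function $F^\circ=\omega|\Psi^\circ|^2$ satisfies
$$|\sqrt F-\sqrt{F^\circ}|\le\kappa.\tag{11}$$

**Pointwise bound.** Put $\delta(x,x')^2=|u-u'|^2+|\theta-\theta'|^2/H^2$, which is less than one on $\Omega$. The bounds $|\nabla\log\rho|\le H$ and $|\partial_u\log\rho|\le H^2/2$ give
$$|\log\omega(x)-\log\omega(x')|\le4H^2\delta(x,x').$$
The polynomial $S_x(x')=(1-\delta(x,x')^2)^r$ has degree $2r$ and equals one at $x$. Moreover,
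$$\omega(x)S_x(x')^2\le\omega(x')e^{4H^2\delta-2r\delta^2}\le\omega(x')e^{2H^4/r}\le e^{2d}\omega(x').$$
Every $f\in\Pi$ satisfies $f(x)^2\le k(x)\int f^2dm$. Taking $f=1$ shows $k\ge1$. Taking for $f$ the coordinates of $\Psi^\circ S_x$ gives $F^\circ(x)\le e^{2d}k(x)\int F^\circ dm$. With $\mu=\int F\,dm$, (11) then yields
$$F(x)\le6e^{2d}k(x)(\mu+\kappa^2).\tag{12}$$

**Covering.** As a polynomial in $y/H$, the function $\mathcal T(\theta\cdot y-u|y|^2/2)$ has degree at most $2n_0$. The absolute values of its coefficients sum to at most $\exp(H\|\theta\|_1+dH^2/2)\le e^{dH^2}$.

Consider the $N_0$ truncated moments $\mathbb E[(Y/H)^{\mathbf i}\mathbf 1_{\{|Y|\le H\}}]\in[-1,1]$ with $|\mathbf i|\le2n_0+1$. If these agree to within $\zeta e^{-dH^2}$ for two laws, then their functions $\rho$ and $\nabla\rho$ agree to within $e^{H^2}\zeta$. Their functions $g$ then agree to within $e^{4H^2}\zeta$. Making such a replacement for both $P$ and $P'$ changes $F$ uniformly by at most $e^{10H^2}\zeta\le\kappa^2/N$.

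Choose one law from each occupied cell of a grid on the moment vectors. This gives a $\kappa^2/N$-net of $\{F_{P,P'}\}$ in sup norm. It consists of members of the class and has log-cardinality at most $Cd\Lambda N_0$.

**Concentration.** Take a net member with $\mu\ge\kappa^2$. By (12), the independent variables $NF(x_i)/k(x_i)$ lie in $[0,12e^{2d}N\mu]$, and they have mean $\mu$. By the multiplicative Chernoff bound, their average is below $\mu/2$ with probability at most $\exp\{-n/(96e^{2d}N)\}$.

For large $C_0$, a union bound shows that, with probability at least $1-\kappa$, every net member has $\mu$ at most twice its average plus $\kappa^2$. Passing to an arbitrary $F$ changes both $\mu$ and the average by at most $\kappa^2$. □

### A.3 Proof of Proposition 1

Fix $j$. Let $\widehat D^j$ be the rescaled denoiser and $\bar D^j$ its projection, and drop the subscript $P^j$. Since $|g|\le H$, we have $|\bar D^j-g|\le\min\{2H,|\widehat D^j-g|\}$. Lemma 1 gives
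$$\rho|\bar D^j-g|^2\le2\rho^0|\widehat D^j-D|^2+6\varepsilon H^2 .$$
Integrate against $m$, use (10), and sum over $j$. The noise bands $(t_j,t_{j+1})$ are disjoint and $6J\varepsilon H^2\le\kappa$, so the first claim follows.

On band $j$, the cone is contained in $\{|y|\le L2^j\}$. Lemma 1 therefore gives
$$\mathcal E(P,P')\le\sum_{j<J}\Big(3\int F_{P^j,P'^j}\,dm+6\varepsilon H^2\Big).$$
Apply Lemma 2 to each term. At each design point, $F\le2\rho|\bar D_{ij}-g|^2+2\rho'|\bar D_{ij}-g'|^2$. This proves (6). □

## B Proofs for Estimation without Sampling

### B.1 The Label Martingale

Let $\xi$ be a uniform sign. Draw $Y$ from $P$ if $\xi=1$ and from $P'$ otherwise, and let $Y_t=Y+W_t$. Put $\mathscr H_t=\sigma(Y_s:s\ge t)$. Then
$$\eta_t:=\mathbb E[\xi\mid\mathscr H_t]=\eta(t,Y_t),\qquad\eta(t,\cdot)=\frac{p_t-p_t'}{p_t+p_t'}.$$
Let $\tau$ be the largest $t\in[1,t_J]$ with $|Y_t|\ge8b\sqrt t$, with $\tau=1$ if there is none. Define
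$$\eta^*=\sup_{\tau\le t\le t_J}|\eta_t|,\qquad\mathcal G=\{|W_t|\le b\sqrt t\text{ for all }1\le t\le t_J\}.$$

**Lemma 3.** *If $d\le\Lambda$ and $J\le2\Lambda$, then $\mathbb P(\mathcal G^c)\le\kappa^6$ and*
$$\mathbb E(\eta^*)^2\le4\mathcal E(P,P')+\frac2{t_J}\iint|y-y'|^2\,P(dy)P'(dy').$$

*Proof.* Doob's inequality gives $\mathbb E\sup_{t\le4}|W_t|\le4\sqrt d\le4\sqrt\Lambda$. Gaussian concentration then gives $\mathbb P(\sup_{t\le4}|W_t|>b)\le\kappa^8$. Brownian scaling and a union bound over the $J$ bands prove the first claim.

As $t$ decreases, $\eta_t$ is a bounded continuous martingale and $\tau$ is a stopping time. By Itô's formula, the quadratic variation of $\eta_t$ is $\int|\nabla_y\eta|^2dt$, and quadratic variation is unchanged by time reversal. Direct differentiation gives
$$\frac{p_t+p_t'}2|\nabla_y\eta|^2=\frac{2(p_tp_t')^2}{(p_t+p_t')^3}\frac{|D_P-D_{P'}|^2}{t^2}\le\frac{\min\{p_t,p_t'\}}2\frac{|D_P-D_{P'}|^2}{t^2}.$$
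The path lies in $\mathcal C$ on $(\tau,t_J]$, so $\mathbb E\eta_\tau^2\le\mathbb E\eta_{t_J}^2+\mathcal E(P,P')$. At $t=t_J$, convexity of KL gives
$$\mathbb E\eta_t^2\le\int(\sqrt{p_t}-\sqrt{p_t'})^2\le\mathrm{KL}(p_t\|p_t')\le\frac1{2t}\iint|y-y'|^2\,P(dy)P'(dy').$$
Doob's $L^2$ inequality completes the proof. □

### B.2 Proof of Proposition 2

If $B\ge1/\kappa$, both covariances have norm at most $B^{2/q}\le a^2\kappa B$, and (7) follows. Assume $B<1/\kappa$. The mixture mean $\bar\mu=\mathbb EY$ then satisfies $|\bar\mu|\le B^{1/q}\le a$.

Fix a symmetric matrix $A$ with $\|A\|_F\le1$, and set
$$G_j=(Y_{t_j}-\bar\mu)^\top A(Y_{t_j}-\bar\mu)-t_j\operatorname{tr}A .$$
Given $(\xi,Y)$, this is a martingale in *increasing* $j$. Since $\bar\mu$ is the midpoint of the two means,
$$\langle A,\Sigma(P)-\Sigma(P')\rangle=2\,\mathbb E[\xi G_0].$$
A Gaussian moment calculation gives
$$\mathbb E[G_j^2\mid Y]\le|Y-\bar\mu|^4+4t_j|Y-\bar\mu|^2+2t_j^2 .\tag{13}$$

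Let $j_*$ be the least integer with $b2^{j_*}\ge a$. For small $\kappa$, we have $1\le j_*\le J$ and $b2^{j_*}\le2a$. Put $I_{-1}=1$ and $I_j=\mathbf 1\{|Y_{t_j}|>2b2^j\}$ for $j\ge0$. Summation by parts gives
$$G_0+\sum_{0\le j<j_*}I_j(G_{j+1}-G_j)=\sum_{0\le j\le j_*}(I_{j-1}-I_j)G_j+I_{j_*}G_{j_*}.$$
Multiply by $\xi$ and take expectations. The sum on the left vanishes by the forward martingale property. The $j$th summand on the right is $\mathscr H_{s_j}$-measurable, where $s_j=t_{\max\{j-1,0\}}$. Therefore
$$\mathbb E[\xi G_0]=\sum_{0\le j\le j_*}\mathbb E\big[\eta_{s_j}(I_{j-1}-I_j)G_j\big]+\mathbb E[\xi I_{j_*}G_{j_*}].\tag{14}$$

**Contribution of $\mathcal G^c$.** The event $\mathcal G$ is independent of $Y$, and $t_{j_*}\le a^2$. Conditional Cauchy–Schwarz and (13) bound the total contribution of $\mathcal G^c$ to (14) by $C\Lambda\kappa^3(a^2+B)\le Ca^2\kappa B$.

**Bounds on $\mathcal G$.** On this event, $I_j=0$ if $|Y|\le b2^j$, and $I_j=1$ if $|Y|>3b2^j$. Whenever $|Y|>b2^{j-1}$, we also have $|W_{t_j}|\le2|Y|$ and $t_j|\operatorname{tr}A|\le4^j\sqrt d\le4|Y|^2$, so
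$$|G_j|\le C(|Y|^2+|\bar\mu|^2).\tag{15}$$
The last term of (14) thus contributes at most $C\,\mathbb E[|Y|^2\mathbf 1_{\{|Y|>a\}}]\le Ca^2\kappa B$.

For $j\ge1$, the inequality $I_{j-1}\ne I_j$ forces $b2^{j-1}<|Y|\le3b2^j$. This happens for at most three indices. For $j=0$, it forces $|Y|\le3b$. In both cases $|Y|\le6a$, and $|Y_t|\le7b\sqrt t$ for all $t\in[s_j,t_J]$. Hence $\tau\le s_j$ and $|\eta_{s_j}|\le\eta^*$. By (15), the sum in (14) contributes at most $C\,\mathbb E[\eta^*V]$, where
$$V=(|G_0|+|Y|^2+|\bar\mu|^2)\mathbf 1_{\{|Y|\le6a\}}.$$

Equation (13) and $q\le4$ give $\mathbb EV^2\le Ca^{4-q}B=Ca^4\kappa B$. Lemma 3 and $t_J\ge1/\kappa$ give $\mathbb E(\eta^*)^2\le C(\mathcal E+\kappa B)$. By Cauchy–Schwarz, $\mathbb E[\eta^*V]\le Ca^2(\mathcal E+\kappa B)$. Taking the supremum over $A$ proves (7). □

### B.3 Proof of Theorem 1

The criterion depends on a candidate law only through $(\rho_{P^j},\nabla\rho_{P^j})_{j<J}$ and $M_q(P)$. These objects range over a separable metric space. A fixed countable family of candidates therefore has the same infimum for all designs and replies. Choosing its first $\kappa$-minimizer makes $\widehat P$ measurable.

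Put $S=\widehat{\mathcal L}(P)+\kappa M_q(P)+\kappa$, so that $\widehat{\mathcal L}(\widehat P)+\kappa M_q(\widehat P)\le S$. On the event in Proposition 1, equations (6) and (7) bound the error by $Ca^2S$. Off that event, the inequality $|y|^2\le a^2(1+\kappa|y|^q)$ bounds it by $2a^2(1+S)$. The expected error is thus at most $Ca^2(\mathbb ES+\kappa)$, and Proposition 1 gives (8).

Finally, $N_0\le(C\Lambda/d)^d$ and $N\le(C\Lambda/d)^{2d+2}$. Absorbing $d^3e^{2d}$ into $C^d$ gives $Jn\le(C\Lambda/d)^{3d+4}$. □

### B.4 Proof of Theorem 2

Replace $Y$ by $(Y-c)/\sqrt{t_*}$, and transform the denoiser and window accordingly. The risk is unchanged, and now $\alpha=\mathbb P(Y_1>0)$. Take $J=\lceil\log_4(1/(\kappa t_*))\rceil\le2\Lambda$. The transformed window contains $[1,t_J]$.

Let $\widehat P$ minimize $\widehat{\mathcal L}$ to within $\kappa$ over the images of laws with second moment at most one. Choose it measurably as in Appendix B.3, and let $\widehat\alpha$ be its value of $\mathbb P(Y_1>0)$.

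Condition on the design and apply Appendix B.1 to $(P,\widehat P)$. Lemma 3 gives $\mathbb E\eta_\tau^2\le4\mathcal E+8\kappa$. On $\mathcal G$, the variables $Y_1$ and $Y_\tau$ have the same sign. Indeed, either $\tau=1$, or $|Y_\tau|\ge8b\sqrt\tau$ and $|Y_1-Y_\tau|\le2b\sqrt\tau$. Since $\alpha-\widehat\alpha=2\mathbb E[\xi\mathbf 1_{\{Y_1>0\}}]$, optional stopping gives
$$|\alpha-\widehat\alpha|\le2\big|\mathbb E[\eta_\tau\mathbf 1_{\{Y_\tau>0\}}]\big|+2\kappa\le C\sqrt{(\mathcal E+\kappa)(\alpha+\widehat\alpha+\kappa)} .$$
Hence $(\sqrt\alpha-\sqrt{\widehat\alpha})^2\le C(\mathcal E+\kappa)$. This is immediate if $\alpha+\widehat\alpha\le\kappa$. Otherwise, square the last display and divide by $\alpha+\widehat\alpha$.

Now apply Proposition 1, bounding the loss by one on its exceptional event. The query count is the same as in Theorem 1. □

## C The Dependence on Dimension

### C.1 Lower Bounds

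For $0<p\le1/2$ and $|w|\le p^{-1/q}$, let $P_w=(1-p)\delta_0+p\delta_w$. Then $M_q(P_w)\le1$ and $\|\Sigma(P_w)\|_F=p(1-p)|w|^2$.

**The floor.** Take $p=\kappa/2$ and $|w|=p^{-1/q}$. On the window $(0,\infty)$, the mismatched-estimation identity (Verdú, 2010) gives
$$\mathcal R(D_{P_w};\delta_0)=\mathrm{KL}(\delta_0\|P_w)=-\log(1-p)\le\kappa .$$
On any window, the denoiser $D_{P_w}$ is therefore admissible for both $\delta_0$ and $P_w$. Their covariances differ by at least $\kappa^{(q-2)/q}/3$, so (3) requires $K\ge1/6$.

*Proof of Theorem 3.* Set $\nu'=(\nu+1)q/(q-2)$ and
$$p=\kappa\Lambda^{\nu'},\qquad\gamma=\sqrt{(2\nu'+4)\log\Lambda},\qquad\ell_0=\sqrt{2\log(1/p)}-\gamma .$$
Let $v=w/|w|$ be uniform on the unit sphere. Independently, let $|w|$ be uniform on $[p^{-1/q}/2,p^{-1/q}]$. With $y_\perp$ the component of $y$ orthogonal to $v$, define
$$S_w=\Big\{y:\ |v\cdot(y-w)|\le\frac{\gamma|w|}{\ell_0},\ \ |y_\perp|\le\frac{(\sqrt d+\gamma)|w|}{\ell_0}\Big\},\qquad\widehat D_w=D_{P_w}\mathbf 1_{S_w}(y).$$

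**Admissibility.** Write $D_{P_w}=\psi w$, where $\psi(t,y)$ is the posterior probability of $Y=w$. Put $\ell=|w|/\sqrt t$. Let $\mathbb E_1$ denote expectation under $Y_t=w+\sqrt tZ$, with $Z$ standard Gaussian. By Bayes' formula, on any window,
$$\mathcal R(\widehat D_w;P_w)\le p\int_0^\infty\ell\,\mathbb E_1[\psi\mathbf 1_{S_w^c}]\,d\ell .$$
Under $\mathbb E_1$, we have $\psi\le\min\{1,2p\exp(\ell^2/2+\ell\,v\cdot Z)\}$. Also $pe^{(\ell_0+\gamma)^2/2}=1$. For $\ell\le\ell_0$, it follows that
$$\mathbb E_1\psi\le\mathbb P(v\cdot Z>\gamma)+2pe^{\ell_0^2/2+\ell_0\gamma}\le3e^{-\gamma^2/2}.$$
For $\ell>\ell_0$, leaving $S_w$ requires $|v\cdot Z|>\gamma\ell/\ell_0$ or $|Z_\perp|>\sqrt d+\gamma\ell/\ell_0$. This has probability at most $3\exp\{-\gamma^2\ell^2/(2\ell_0^2)\}$. Integrating and using $\ell_0^2\le2\Lambda$ gives
$$\mathcal R(\widehat D_w;P_w)\le3p\ell_0^2e^{-\gamma^2/2}\big(\tfrac12+\gamma^{-2}\big)\le9\kappa/\Lambda\le\kappa .$$

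**Probability of a revealing query.** Fix $y$. If $y\in S_w$, the angle between $y$ and $v$ is at most $\varphi$, where $\tan\varphi=(\sqrt d+\gamma)/(\ell_0-\gamma)$.

A spherical cap of angle $\varphi\le\pi/2$ has normalized measure at most $\sin^{d-1}\varphi$. This is trivial for $d=1$. For $d\ge2$, it follows by substituting $z=z'\sin\varphi$ in $\int_0^{\sin\varphi}z^{d-2}(1-z^2)^{-1/2}dz$.

Given $v$, membership in $S_w$ also confines $|w|$ to an interval of length $2\gamma p^{-1/q}/\ell_0$. Hence
$$\mathbb P_w(y\in S_w)\le\beta:=\frac{4\gamma}{\ell_0}\Big(1+\frac{(\ell_0-\gamma)^2}{(\sqrt d+\gamma)^2}\Big)^{-(d-1)/2}.$$

**Indistinguishability.** The zero denoiser is exact for $\delta_0$. Suppose an algorithm makes at most $1/(2\beta)$ queries. Fix its random seed and run it on the zero denoiser. With probability at least $1/2$ over $w$, none of these queries lies in $S_w$. The run on $\widehat D_w$ is then identical.

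On this event, the two errors sum to at least $\|\Sigma(P_w)\|_F\ge p^{(q-2)/q}/8$. Some admissible pair therefore has expected error at least
$$p^{(q-2)/q}/32=\Lambda^{\nu+1}\kappa^{(q-2)/q}/32,$$
which violates (3) for small $\kappa$. Thus $\mathsf Q^\star>1/(2\beta)$.

**Asymptotics.** If $d\ge\log^2\Lambda$, then $(\ell_0-\gamma)^2/(\sqrt d+\gamma)^2\ge(1-o(1))\,2\Lambda/d$. Since $\log(1+cz)\ge c\log(1+z)$ for $0\le c\le1$,
$$\log\Big(1+\frac{(\ell_0-\gamma)^2}{(\sqrt d+\gamma)^2}\Big)\ge(1-o(1))\log\Big(1+\frac{2\Lambda}d\Big).$$
The same inequality holds for $d<\log^2\Lambda$, because both logarithms are then $(1+o(1))\log\Lambda$. Finally,
$$\log\frac{\ell_0}{8\gamma}=\big(\tfrac12-o(1)\big)\log\Lambda\ge\big(\tfrac12-o(1)\big)\log\Big(1+\frac{2\Lambda}d\Big).$$
Together these give $\log(1/(2\beta))\ge(1-o(1))\Gamma$, uniformly in $d$. □

### C.2 Clipped Monte Carlo

**Lemma 4.** *Under Assumption 1, if $d\le1/\kappa$, then $C(d+\Lambda)^2\Lambda/\kappa$ queries suffice for (3) with a universal $K$.*

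The lemma combines a version of the sampler of Chen et al. (2026) with the clipping argument of Anonymous (2026). We include an analysis for the risk (2).

We use the following primitive (Chen et al., 2026, Section 3.1). Suppose one can draw $Z$ from a proposal law and, given $Z$, draw independent copies of a variable $\widehat\Xi\in[-1,1]$. Then one can sample exactly from the proposal tilted by $\exp\mathbb E[\widehat\Xi\mid Z]$. With probability at least $1-\kappa$, a total of $T$ calls uses $O(T+\Lambda)$ copies.

*Proof.* Put $\lambda=10(d+\Lambda)$ and $h=1/(20\lambda^2)$. Draw $U$ uniformly from $[0,1]$. Use the noise levels $e^{(i+U)h}/(2d)$, $i\ge0$, up to the first one exceeding $1/\kappa$. There are at most $C(d+\Lambda)^2\Lambda$ levels. Start from the centered Gaussian with the top variance, which costs at most $\kappa/2$ in KL.

**One step.** Consider the step from $t+\sigma^2=e^ht$ to $t$, so that $\sigma^2\le2ht=t/(10\lambda^2)$. Let $s=\nabla\log p_t$ and let $\widehat s$ be the fitted score. Given the current point $y$, take independent standard Gaussians $Z,Z'$ and a uniform $\vartheta\in[0,\pi/2]$. Set
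$$\widetilde Y=y+\sigma(Z\sin\vartheta+Z'\cos\vartheta),\qquad\dot Z=Z\cos\vartheta-Z'\sin\vartheta,\qquad\Xi=\tfrac\pi2\sigma\,\dot Z\cdot s(\widetilde Y).$$
Integrating over $\vartheta$ shows that $V=\mathbb E[\Xi\mid y,Z]$ equals $\log p_t(y+\sigma Z)$ minus its Gaussian mean. The exact reverse step is therefore $y+\sigma Z$, with the law of $Z$ tilted by $e^V$.

Define $\widehat\Xi$ by replacing $s$ with $\widehat s$ and clipping to $[-1,1]$. The algorithm uses the tilt $e^{\widehat V}$, where $\widehat V=\mathbb E[\widehat\Xi\mid y,Z]$. Since $\mathbb E_Ze^V\ge1$ and $\log z\le z-1$, the KL divergence from the exact step to this step is at most
$$\mathbb E_Z\big[e^{\widehat V}-e^V-e^V(\widehat V-V)\big]\le\mathbb E_Z\big[4(V-\widehat V)^2+e^{2V}\mathbf 1_{\{V>2\}}\big].\tag{16}$$

Now average over $y\sim p_{t+\sigma^2}$. Then $\widetilde Y\sim p_{t+2\sigma^2}$, and $\dot Z$ is an independent standard Gaussian. Because $s(Y_t)=-\mathbb E[W_t\mid Y_t]/t$, Jensen's inequality gives $\mathbb E_{p_t}e^{t|s|^2/4}\le2^{d/2}$. Data processing gives
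$$\int p_{t+2\sigma^2}^2/p_t\le(1-4\sigma^4/t^2)^{-d/2}\le2 .$$
By Cauchy–Schwarz, $\mathbb Ee^{\pm\lambda\Xi}\le\mathbb Ee^{t|s(\widetilde Y)|^2/8}\le e^d$. Consequently, $\mathbb E(|\Xi|-1)_+^2$ and $\mathbb E[e^{2V}\mathbf 1_{\{V>2\}}]$ are both at most $2e^{d-\lambda}\le2\kappa^{10}$.

The $\mathcal N(0,(t+2\sigma^2)I)$ density is at most twice the $\mathcal N(0,tI)$ density, except on a set whose probability under the former is at most $\mathbb P(\chi_d^2>6\lambda^2)\le\kappa^{10}$. Hence
$$\mathbb E(V-\widehat V)^2\le\mathbb E(\Xi-\widehat\Xi)^2\le C\,\mathbb E\min\{1,\sigma^2|\widehat s-s|^2(\widetilde Y)\}+C\kappa^{10}\le C\sigma^2\,\mathbb E_{p_t}|\widehat s-s|^2+C\kappa^{10}.$$

Sum (16) over the steps by the KL chain rule. Averaging over $U$ turns the sum of the terms $ht\,\mathbb E_{p_t}|\widehat s-s|^2$ into an integral bounded by $2\mathcal R$. Let $\kappa'$ be the target-to-model KL divergence at the last level $t_*\le1/d$, given $U$. We obtain $\mathbb E\kappa'\le C\kappa$.

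**Clipping.** Using the same $U$, generate $\lceil1/\kappa\rceil$ independent pairs of endpoints. For each pair, let $\Delta$ be their difference divided by $\sqrt2$. Output the average of $\Phi=\Delta\Delta^\top\mathbf 1_{\{|\Delta|\le a\}}$ minus $t_*I$.

For exact endpoints, $\mathbb E\Delta\Delta^\top=\Sigma(P)+t_*I$ and $\mathbb E|\Delta|^q\le C$. The clipping bias is thus at most $Ca^2\kappa$, and $\mathbb E\|\Phi\|_F^2\le Ca^4\kappa$.

The exact and model densities $f,\widehat f$ of $\Delta$ satisfy $\int(\sqrt{\widehat f}-\sqrt f)^2\le2\kappa'$. Write
$$\widehat f-f=2\sqrt f\,(\sqrt{\widehat f}-\sqrt f)+(\sqrt{\widehat f}-\sqrt f)^2 .$$
By Cauchy–Schwarz and $\|\Phi\|_F\le a^2$, the two means of $\Phi$ differ by at most $Ca^2(\kappa+\kappa')$. By Minkowski's inequality, the model second moment of $\Phi$ is at most $Ca^4(\kappa+\kappa')$. Given $U$, the expected error is therefore at most $Ca^2(\kappa+\kappa')$. Average over $U$.

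If the primitive exceeds the stated query cap, stop and output zero. This adds at most $\kappa$ to the expected error. □

### C.3 Proof of Theorem 4

The lower bound in (9) is Theorem 3. Choose $K_0$ large enough for Theorem 1 and Lemma 4. If $d\le\Lambda$, Theorem 1 gives
$$\log\mathsf Q^\star\le(3d+4)\log(C\Lambda/d)\le C\,\Gamma .$$
If $\Lambda<d\le1/\kappa$, Lemma 4 gives $\log\mathsf Q^\star\le4\Lambda$. Since $\Gamma$ increases with $d$, in this range $\Gamma\ge(\Lambda/2)\log3$. This proves (9).

By (1), $\Gamma=O(\log\Lambda)$ exactly when $d=O(1)$, and $\Gamma=o(\Lambda)$ exactly when $d=o(\Lambda)$. If $d/\Lambda\to\infty$, then $\Gamma=(1-o(1))\Lambda$. If also $\log d=o(\Lambda)$, the cost in Lemma 4 is $\kappa^{-1-o(1)}$, which matches the lower bound. □
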